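# EXPECTED LOSS OF HEDGING IN CONTINUOUS INCOMPLETE MARKETS AND EIGENVALUES OF SUMS OF HERMITIAN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let
$$V(x;C)=\inf_X E\,(C-X(T))^+$$
be the least expected discounted loss of hedging a liability $C$ with capital $x$ and nonnegative wealth. We ask what the functions $V(\cdot\,;C_1),\dots,V(\cdot\,;C_m)$ imply about $V(\cdot\,;C_1+\dots+C_m)$. Suppose that prices are continuous, that they admit an equivalent local martingale measure, and that positions in the available stocks are otherwise unrestricted. We show that the inverses of the marginal losses then satisfy all of Horn's inequalities for the eigenvalues of a sum of Hermitian matrices. Conversely, suppose that the market has a traded and a nontraded Brownian motion, and a Sharpe ratio bounded above and away from zero. Then every system of loss curves satisfying Horn's conditions is a uniform limit of systems that occur in this market. If the risk premium is zero instead, the spectra of any positive semidefinite matrices and of their sum occur exactly. For continuous markets with zero risk premium we also show that $V(x;C)=E(\Pi-x)^+$, where $\Pi$ is a possibly randomized capital from which the optimal hedge replicates $C$ exactly.

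**Key words.** expected loss, hedging, incomplete markets, aggregation of risks, Horn's inequalities, hives

**AMS subject classifications.** Primary, 91G20, 15A42; Secondary, 91G70, 60G44, 93E20

## 1. Introduction.

An agent who owes a random amount $C$ at time $T$, and whose capital $x$ is below the cost of superreplication, has to accept some loss. Cvitanić and Karatzas (1999) proposed to measure the risk of this position by
$$V(x;C):=\inf_{X}E\,(C-X(T))^+, \tag{1.1}$$
where $X(\cdot)$ ranges over admissible wealth processes starting at $x$, and all amounts are discounted. For incomplete markets, Cvitanić (2000) and Föllmer and Leukert (2000) proved that an optimal hedge exists, and the former described it through a dual problem. Rudloff (2007) extended this theory to convex measures of risk.

These results treat one liability at a time. The axioms of Artzner, Delbaen, Eber, and Heath (1999), which motivated (1.1), are largely about several liabilities: a firm should be able to infer something about its total risk from the risks reported by its parts. Adding two hedges gives
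$$V(x+y;C+D)\le V(x;C)+V(y;D). \tag{1.2}$$
We want to know what else is true. Without trading, $V(\cdot\,;C)$ encodes the law of $C$, and this is the classical problem of a sum with given marginals; see Makarov (1981) and Wang and Wang (2016). We know of no earlier answer in the presence of hedging.

To describe ours, let
$$s(z;C):=\min\{x\ge0:\ -V'(x+;C)\le z\},\qquad z>0. \tag{1.3}$$
This is the capital beyond which one more unit of money saves at most $z$ units of expected loss. We call $s(\cdot\,;C)$ the *spectrum* of $C$. It determines $V(\cdot\,;C)$, and its integral is $E[C]$.

Horn (1962) conjectured that the eigenvalues $\alpha,\beta,\gamma$ of Hermitian matrices $A,A',A+A'$ are characterized by the trace identity and the inequalities
$$\sum_{k\in K}\gamma_k\le\sum_{i\in I}\alpha_i+\sum_{j\in J}\beta_j,$$
where $(I,J,K)$ ranges over a recursively defined family of *Horn triples*. The conjecture was proved by Klyachko (1998) and Knutson and Tao (1999).

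We show that the same inequalities govern hedging. Assume that prices are continuous and admit an equivalent local martingale measure, and that trading in the available stocks is restricted only by nonnegativity of wealth. Then
$$\int_{K_\delta}s(z;C+D)\,dz\le\int_{I_\delta}s(z;C)\,dz+\int_{J_\delta}s(z;D)\,dz \tag{1.4}$$
for all integrable claims $C,D\ge0$, every Horn triple, and every $\delta>0$. Here $I_\delta:=\bigcup_{i\in I}((i-1)\delta,i\delta)$. Subadditivity (1.2) accounts only for the triples $I=J=K=\{1,\dots,r\}$.

The list is also complete. Fix any such market with a traded and a nontraded Brownian motion, and with a Sharpe ratio bounded above and away from zero. Then (1.4) and the additivity of expectations describe the uniform closure of the set of possible triples of loss curves. If the risk premium is zero, the curves $n^{-1}\operatorname{tr}(A_i-x)^+$ of any positive semidefinite $n\times n$ matrices and of their sum are attained exactly. Theorem 4.9 states these results for any number of claims.

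To prove (1.4) we show that an auxiliary hedging problem with three accounts produces a *hive* in the sense of Knutson and Tao. The argument exchanges wealth processes when they meet, a device familiar from Hobson (1998). The view of hives as discrete concave functions is taken from Danilov and Koshevoy (2003).

For the converse we observe that traded noise averages spectra, while nontraded noise forms their direct sums. The linear algebra needed here is not new. The reducibility of extremal systems of matrices goes back to Horn; see Knutson and Tao (2001), and Moitra, Postnikov, and Woodruff (2026) for a recent treatment. The two linear structures on spectra also appear in Johnston and McSwiggen (2024).

Section 2 describes the model, and section 3 the spectrum and a dual problem. The main result is proved in section 4, where we also show that it can fail with jumps or with a prohibition of short-selling. In section 5 we assume a zero risk premium, identify the spectrum with the distribution of a break-even capital, and solve two incomplete models explicitly.

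## 2. The market model.

Let $(\Omega,\mathcal F,P)$ be a complete probability space with a filtration $\mathbf F=\{\mathcal F(t)\}_{0\le t\le T}$ satisfying the usual conditions, and with $\mathcal F(0)$ trivial. All amounts are expressed in units of the bank account. The prices of the stocks available for investment form an $\mathbb R^d$-valued semimartingale $S(\cdot)$. The following condition is in force throughout.

*Assumption* 2.1. The process $S(\cdot)$ is continuous, and it is a local martingale under some probability measure $Q$ equivalent to $P$.

The filtration itself may have jumps. We take $\Lambda:=dP/dQ$ to be $\mathcal F(T)$-measurable. Passing to a product space, we may suppose that there is a uniform random variable $\eta$ on $(0,1)$, independent of $\mathcal F(T)$ under both measures. The agent does not observe $\eta$.

A *gains process* is a stochastic integral $G(\cdot)=\int_0^\cdot\pi'(t)\,dS(t)$. If $\tau$ is a stopping time and $\Gamma\in\mathcal F(\tau)$, then $G(\cdot\wedge\tau)$ and $1_\Gamma[G(\cdot)-G(\cdot\wedge\tau)]$ are again gains processes. Let $\mathcal G$ be the linear space of uniformly bounded gains processes. Its elements are $Q$-martingales.

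The set $\mathcal A(x)$ of *admissible wealth processes* consists of all nonnegative processes $x+G(\cdot)$, with $G(\cdot)$ any gains process. These are $Q$-supermartingales. A *claim* is an $\mathcal F(T)$-measurable random variable $C\ge0$ with $E[C]<\infty$. Its superreplication cost may be infinite.

For the converse results we need both hedgeable and unhedgeable risk.

*Assumption* 2.2. Under $Q$ there are one-dimensional $\mathbf F$-Brownian motions $W(\cdot)$ and $B(\cdot)$ such that $W(\cdot)$ is a gains process and $\langle B,S_i\rangle\equiv0$ for all $i$.

These Brownian motions are independent, by Lévy's theorem. We say that the risk premium is *zero* if $P=Q$. We call it *nondegenerate* if $\Lambda=\Lambda(T)$, where
$$\Lambda(t)=\exp\Big[M(t)-\tfrac12\langle M\rangle(t)\Big],\qquad c_1\,dt\le d\langle M\rangle(t)\le c_2\,dt, \tag{2.1}$$
for a gains process $M(\cdot)$ and constants $0<c_1\le c_2<\infty$. The density of $\langle M\rangle$ is the squared Sharpe ratio.

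*Remark* 2.3. Consider the incomplete Itô market of Cvitanić (2000), with the constraint set (4.4) of that paper and with at least one available and one unavailable stock. Both assumptions hold when $Q$ is the minimal martingale measure. The premium is zero if the vector of excess returns of the available stocks vanishes, and nondegenerate if this vector is bounded away from zero.

## 3. The minimization problem and its spectrum.

We define $V(x;C)$ for $x\ge0$ by (1.1), with the infimum taken over $\mathcal A(x)$. By a *loss curve* we mean a continuous convex function $v:[0,\infty)\to[0,\infty)$ with $v(\infty)=0$.

The function $V(\cdot\,;C)$ is a loss curve. It is convex, it is bounded by $E(C-x)^+$, and it equals $E[C]$ at zero. If $X_n\in\mathcal A(x_n)$ and $x_n\to0$, then $X_n(T)\to0$ in probability, so dominated convergence gives continuity at zero.

For a loss curve $v$, set
$$\tilde v(z):=\inf_{x\ge0}[v(x)+xz],\qquad z\ge0.$$
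This function is concave and continuous, and it increases from $0$ to $v(0)$. Its right derivative $s(\cdot)$ is given by the formula in (1.3), and
$$v(x)=\sup_{z\ge0}[\tilde v(z)-xz]=\int_0^\infty(s(z)-x)^+dz. \tag{3.1}$$
In the setting of Cvitanić (2000), $\tilde V$ is the value of the auxiliary dual problem, and $s$ inverts the map from capital to the optimal multiplier.

For $\delta>0$, introduce the nonincreasing sequence $\lambda^\delta(v)$ with terms
$$\lambda_k^\delta(v):=\frac1\delta\int_{(k-1)\delta}^{k\delta}s(z)\,dz=\frac{\tilde v(k\delta)-\tilde v((k-1)\delta)}{\delta},\qquad k\ge1. \tag{3.2}$$
Its sum is $v(0)/\delta$. The corresponding step functions converge to $s$ in $\mathbf L^1(0,\infty)$ as $\delta\to0$. Hence
$$\delta\sum_k(\lambda^\delta_k(v)-x)^+\longrightarrow v(x)\quad\text{uniformly in }x\ge0. \tag{3.3}$$
If loss curves $v_n$ converge uniformly to $v$, then $\tilde v_n\to\tilde v$ uniformly. The terms of $\lambda^\delta(v_n)$ and their sums then converge, and Scheffé's lemma gives
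$$\lambda^\delta(v_n)\to\lambda^\delta(v)\quad\text{in }\ell^1. \tag{3.4}$$

We shall also use a version of the problem without the margin requirement. For $\xi\in\mathbf L^1(\Omega,\mathcal F,Q)$ and $x\in\mathbb R$, let
$$U(x;\xi):=\inf_{G\in\mathcal G}E^Q(\xi-x-G(T))^+. \tag{3.5}$$
Its dual variables form the set
$$\mathcal Z:=\{Z:\ 0\le Z\le1,\ \ E^Q[ZG(T)]=0\ \ \forall\,G\in\mathcal G\}.$$

LEMMA 3.1. (i) *We have $U(x;\xi)=\max_{Z\in\mathcal Z}E^Q[Z(\xi-x)]$.*

(ii) *If $Z\in\mathcal Z$ and $X\in\mathcal A(x)$, then $E^Q[ZX(T)]\le xE^Q[Z]$.*

(iii) *Let $\xi\ge0$. Then $U(x;\xi)=E^Q[\xi]-x$ for $x\le0$, and*
$$U(x;\xi)=\inf_{X\in\mathcal A(x)}E^Q(\xi-X(T))^+,\qquad x\ge0.$$

*Proof.* (i) The expectation in (3.5) is the maximum of $E^Q[Z(\xi-x-G(T))]$ over the weak\* compact convex set $\{0\le Z\le1\}$. The minimax theorem allows us to interchange infimum and maximum. Since $\mathcal G$ is linear, the inner infimum is $-\infty$ unless $Z\in\mathcal Z$.

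(ii) Equality holds for $X(\cdot)$ stopped on reaching a level $n>x$. Let $n\to\infty$ and use Fatou's lemma.

(iii) For $x\le0$, Jensen's inequality shows that $G=0$ is optimal. For $x\ge0$, the inequality "$\le$" follows from (i) and (ii). To prove the other one, take $X=x+G$ with $G\in\mathcal G$, and let $\Gamma$ be the event that $X(\cdot)$ hits zero before $T$. Optional sampling gives $E^Q[X(T)1_\Gamma]=0$, so that
$$E^Q[(\xi-X(T))^+1_\Gamma]\ge E^Q[\xi1_\Gamma].$$
Thus, stopping $X(\cdot)$ at zero does not increase the expected loss. The stopped process is admissible, by continuity. □

In particular, $V(\cdot\,;C)=U(\cdot\,;C)$ on $[0,\infty)$ when the premium is zero. For any $\xi\ge0$ in $\mathbf L^1(Q)$, the restriction of $U(\cdot\,;\xi)$ to $[0,\infty)$ is a loss curve with slopes at least $-1$. Its conjugate is constant for $z\ge1$, and
$$\tilde U(z;\xi)=\inf_{x\in\mathbb R}[U(x;\xi)+xz],\qquad 0\le z\le1. \tag{3.6}$$
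Only the first $n$ terms of $\lambda^{1/n}(U(\cdot\,;\xi))$ can therefore be nonzero. We denote the vector of these terms by $\mu^n(\xi)$.

## 4. Sums of claims and sums of matrices.

Fix $m\ge2$. Eigenvalues will be listed in nonincreasing order, with multiplicities. For an operator on $\ell^2$ of finite rank, the list is completed by zeros.

DEFINITION 4.1. *Loss curves $(v_0,\dots,v_m)$ form a Horn system if, for every $\delta>0$, there are positive semidefinite trace-class operators*
$$A_0=A_1+\dots+A_m \tag{4.1}$$
*on $\ell^2$ such that $A_i$ has eigenvalues $\lambda^\delta(v_i)$, $i=0,\dots,m$.*

This condition amounts to an explicit list of linear inequalities. We recall it for $m=2$. To a set $I=\{i_1<\dots<i_r\}$ of positive integers associate the vector $(i_r-r,\dots,i_1-1)$. Three such sets $(I,J,K)$ form a Horn triple if their vectors are the eigenvalues of two $r\times r$ Hermitian matrices and of their sum. By Friedland (2000) and Fulton (2000), three summable nonincreasing nonnegative sequences are the eigenvalues of positive semidefinite operators $A_1,A_2,A_1+A_2$ if and only if they satisfy the trace identity and all Horn inequalities. See Bercovici, Li, and Timotin (2009), who also treat general $m$.

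Thus, for $m=2$, Definition 4.1 says that $v_0(0)=v_1(0)+v_2(0)$ and that the three spectra satisfy (1.4).

The next lemma is a simple case of Lemma 4.3 in Bercovici, Li, and Timotin (2009).

LEMMA 4.2. *The set of eigenvalue lists of positive semidefinite trace-class systems* (4.1) *is closed in $(\ell^1)^{m+1}$. Consequently, a uniform limit of Horn systems is a Horn system.*

*Proof.* Let the lists of $(A^n_0,\dots,A^n_m)$ converge. Each $A_i^n$ vanishes on the kernel of $A_0^n$, so we may suppose that $A^n_0$ is diagonal with nonincreasing entries. Positivity gives
$$|A^n_i(k,l)|^2\le A^n_0(k,k)\,A^n_0(l,l),$$
and the right-hand side converges in $\ell^1(\mathbb N^2)$. A subsequence along which all entries converge therefore converges in the Hilbert–Schmidt norm. Positivity, the identity (4.1), and the eigenvalues pass to the limit. The second assertion follows from (3.4). □

Let $\Delta_n:=\{p\in\mathbb Z_+^3:\ p_1+p_2+p_3=n\}$, and let $e_1,e_2,e_3$ be the unit vectors. A function $h:\Delta_n\to\mathbb R$ is a *hive* if
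$$h(p+e_i+e_j)+h(p+e_i+e_k)\ge h(p+2e_i)+h(p+e_j+e_k) \tag{4.2}$$
whenever $p\in\Delta_{n-2}$ and $\{i,j,k\}=\{1,2,3\}$. Its *boundary* $(\alpha,\beta,\gamma)$ consists of the successive increments of $h$ along the sides from $ne_1$ to $ne_2$, from $ne_2$ to $ne_3$, and from $ne_1$ to $ne_3$, respectively. We quote the following result; see also Speyer (2005).

THEOREM 4.3 (Knutson and Tao (1999, 2001)). *Vectors $\alpha,\beta,\gamma\in\mathbb R^n$ form the boundary of a hive if and only if they are the eigenvalues of Hermitian $n\times n$ matrices $A$, $A'$, and $A+A'$.*

The link with hedging is provided by the next proposition.

PROPOSITION 4.4. *For nonnegative $\xi,\xi'\in\mathbf L^1(\Omega,\mathcal F,Q)$ and every $n$, the triple $(\mu^n(\xi),\mu^n(\xi'),\mu^n(\xi+\xi'))$ is the boundary of a hive.*

*Proof.* Put $(\xi_1,\xi_2,\xi_3):=(0,\xi,\xi+\xi')$. For a process $X=(X_1,X_2,X_3)$ with components in $\mathbb R+\mathcal G$, and for $p\in\Delta_n$, define
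$$L(X):=E^Q\Big[\max_{l}\,(\xi_l-X_l(T))\Big],\qquad \Phi(p,X):=nL(X)+p\cdot X(0),$$
$$h(p):=\inf_X\Phi(p,X).$$
A maximum dominates an average, so $h(p)\ge\sum_lp_lE^Q[\xi_l]$, and $h$ is finite. Adding the same element of $\mathbb R+\mathcal G$ to all three components does not change $\Phi$. We may therefore require any one component to vanish.

We first compute the boundary. Suppose $p_k=0$, and normalize $X_i\equiv0$. Deleting the $k$th term from the maximum can only lower $\Phi$, and the lower value is approached by taking $X_k$ to be a large constant. Thus
$$h(p)=nE^Q[\xi_i]+n\inf_{x\in\mathbb R}\big[U(x;\xi_j-\xi_i)+xp_j/n\big].$$
For $(i,j)=(1,2),(2,3),(1,3)$, the difference $\xi_j-\xi_i$ equals $\xi$, $\xi'$, $\xi+\xi'$, respectively. By (3.2) and (3.6), the boundary is as stated.

To prove (4.2), take two processes $X,Y$ with $X_i\equiv Y_i\equiv0$, and write $x=X(0)$, $y=Y(0)$. We claim that there are processes $X',Y'$ of the same kind such that
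$$X'(0)=x\vee y,\qquad Y'(0)=x\wedge y,\qquad L(X')+L(Y')\le L(X)+L(Y), \tag{4.3}$$
with maxima and minima taken coordinatewise. Granting this, we have
$$
\begin{aligned}
&\Phi(p+2e_i,X')+\Phi(p+e_j+e_k,Y')\\
&\qquad=nL(X')+nL(Y')+p\cdot(x+y)+x_j\wedge y_j+x_k\wedge y_k\\
&\qquad\le nL(X)+nL(Y)+p\cdot(x+y)+x_j+y_k\\
&\qquad=\Phi(p+e_i+e_j,X)+\Phi(p+e_i+e_k,Y).
\end{aligned}
$$
Taking the infimum over $X$ and $Y$ gives (4.2).

It remains to establish (4.3). Let
$$\tau:=\inf\{t:\ X(t)\ge Y(t)\ \text{ or }\ X(t)\le Y(t)\}\wedge T,$$
in the coordinatewise order. Before $\tau$, the $j$th and $k$th coordinates of $X-Y$ are nonzero, so by continuity they keep their initial signs. On $[0,\tau]$, each component of
$$X':=X\vee Y,\qquad Y':=X\wedge Y$$
is thus one fixed component of $X$ or of $Y$. If $\tau<T$, the vectors $X(\tau)$ and $Y(\tau)$ are comparable. From then on, let $X'$ follow the process that is larger at $\tau$ (say $X$, in case of equality), and let $Y'$ follow the other. No jump is introduced, so all components belong to $\mathbb R+\mathcal G$.

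On $\{\tau<T\}$, the two terminal vectors are those of $X$ and $Y$, possibly interchanged. On $\{\tau=T\}$, we use the fact that $\ell(u):=\max_l(\xi_l-u_l)$ satisfies
$$\ell(u\wedge w)=\ell(u)\vee\ell(w),\qquad \ell(u\vee w)\le\ell(u)\wedge\ell(w).$$
In both cases $\ell(X'(T))+\ell(Y'(T))\le\ell(X(T))+\ell(Y(T))$, and (4.3) follows. □

We now return to the real-world measure, by thinning the claims at random.

PROPOSITION 4.5. *For any claims $C_0=C_1+\dots+C_m$, the curves $V(\cdot\,;C_i)$, $i=0,\dots,m$, form a Horn system.*

*Proof.* Fix $\delta>0$. For $n\ge1$, put $N:=n\delta$ and
$$\xi_i^n:=C_i\,1_{\{N\eta\le\Lambda\}}.$$
These variables are $Q$-integrable, and $\xi^n_0=\xi_1^n+\dots+\xi_m^n$.

Apply Proposition 4.4 and Theorem 4.3 successively to the pairs $(\xi_1^n+\dots+\xi^n_r,\ \xi^n_{r+1})$. At each step, conjugate the new pair of matrices by a unitary matrix so that its first member is the sum already constructed. This gives a system (4.1) of $n\times n$ matrices with eigenvalues $\mu^n(\xi^n_i)$. They are positive semidefinite, since these eigenvalues are nonnegative.

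By Lemma 3.1(iii) and the independence of $\eta$,
$$v_i^n(x):=N\,U(x;\xi^n_i)=\inf_{X\in\mathcal A(x)}E^Q\big[(\Lambda\wedge N)(C_i-X(T))^+\big].$$
Consequently,
$$0\le V(x;C_i)-v^n_i(x)\le E^Q[(\Lambda-N)^+C_i]\longrightarrow0.$$
The conjugate of $v^n_i$ is $N\tilde U(z/N;\xi_i^n)$, so $\lambda^\delta(v_i^n)$ is the vector $\mu^n(\xi_i^n)$ followed by zeros. We conclude by (3.4) and Lemma 4.2. □

We turn to the converse. In the next three results Assumption 2.2 is in force, and constructions are carried out under $Q$. For a nonincreasing vector $\lambda\in\mathbb R^n$, let
$$u_\lambda(x):=\frac1n\sum_{k=1}^n(\lambda_k-x)^+=\max_{0\le k\le n}\frac1n\sum_{l\le k}(\lambda_l-x),\qquad x\in\mathbb R.$$

Fix an interval $[t,t']$ of positive length. An *account* is a bounded random variable $x+\int_t^{t'}\pi\,dW$, and a *test* is a $[0,1]$-valued random variable $z+\int_t^{t'}\nu\,dB$. Here $x,z$ are constants, and the integrands are square-integrable and predictable for the filtration generated by the increments of $(W,B)$ after $t$. Every account is the terminal value of an element of $\mathbb R+\mathcal G$. Every test belongs to $\mathcal Z$, because $B$ is orthogonal to the stocks.

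We say that a bounded function $\xi$ of these increments *realizes* $\lambda$ if the following hold:

(a) For each $x\in\mathbb R$ there is an account $X$ of mean $x$ with $E^Q(\xi-X)^+\le u_\lambda(x)$.

(b) For each $k=0,\dots,n$ there is a test $Z$ of mean $k/n$ with $E^Q[Z\xi]\ge(\lambda_1+\dots+\lambda_k)/n$.

By Lemma 3.1(i), this implies $U(\cdot\,;\xi)=u_\lambda$. A list $(\lambda^0,\dots,\lambda^m)$ of nonincreasing vectors in $\mathbb R^n$ is *realizable* if its members are realized by variables $\xi_0=\xi_1+\dots+\xi_m$. By Brownian scaling, a realization on one interval transfers to any other, with the same bounds on all variables and accounts.

LEMMA 4.6. (i) *A convex combination of two realizable lists of the same dimension is realizable.*

(ii) *The direct sum of two realizable lists, obtained by concatenating corresponding vectors and reordering the entries, is realizable.*

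*Proof.* Realize the two lists by $(\xi_i')$ and $(\xi_i'')$ on the second half of the interval. For an event $\Gamma$ determined on the first half, set
$$\xi_i:=1_\Gamma\xi_i'+1_{\Gamma^c}\xi_i''.$$
Accounts and tests will be combined in the same way. Note that $\Gamma$ is independent of everything constructed on the second half. We verify (a) and (b) for a fixed $i$, which we omit from the notation.

(i) Let $\lambda=p\lambda'+(1-p)\lambda''$. Choose $\Gamma$ of probability $p$, depending only on the increments of $W$. Two tests with the same mean $k/n$ combine into a test, and this gives (b).

Two accounts with arbitrary means $x',x''$ combine into an account of mean $px'+(1-p)x''$, by Itô's representation of $1_\Gamma$. To choose $x',x''$, extend each of the three vectors to a function of a real index $r$, by linear interpolation on $[1,n]$ and with slope $-1$ outside. Given $x$, find $r$ with $\lambda(r)=x$, and put $x':=\lambda'(r)$, $x'':=\lambda''(r)$. For each of the three vectors we have
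$$u_\lambda(\lambda(r))=\frac1n\sum_{1\le k\le r\wedge n}(\lambda_k-\lambda(r)).$$
Hence $pu_{\lambda'}(x')+(1-p)u_{\lambda''}(x'')=u_\lambda(x)$, which gives (a).

(ii) Let the dimensions be $n',n''$, with sum $n$. Choose $\Gamma$ of probability $n'/n$, depending only on the increments of $B$. Two accounts with the same mean combine into an account, and $nu_\lambda=n'u_{\lambda'}+n''u_{\lambda''}$. This gives (a).

The $k$ largest entries of $\lambda$ consist of the $k'$ largest entries of $\lambda'$ and the $k''$ largest entries of $\lambda''$, for some $k'+k''=k$. By Itô's representation of $1_\Gamma$, the corresponding tests combine into a test. Its mean is $k/n$, and it satisfies (b). □

PROPOSITION 4.7. *Let* (4.1) *be a system of positive semidefinite $n\times n$ matrices. There is a constant $c$ such that, for every $t_0\in(0,T]$, one can find $\mathcal F(t_0)$-measurable claims $C_0=C_1+\dots+C_m\le c$ with*
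$$U(x;C_i)=\frac1n\operatorname{tr}(A_i-x)^+,\qquad x\in\mathbb R,\quad i=0,\dots,m.$$

*Proof.* We first show that the eigenvalue list $(\lambda^0,\dots,\lambda^m)$ of any Hermitian system (4.1) is realizable. We use induction on $n$ and, for fixed $n$, on the number of matrices that are not multiples of the identity. If this number is zero, as it is for $n=1$, constants realize the list.

Otherwise, choose a nonscalar $A_j$, and let $\bar\lambda$ be the mean of its eigenvalues. Let $\Theta$ be the set of $\theta\ge0$ such that, after replacing $\lambda^j$ by
$$\bar\lambda+\theta(\lambda^j-\bar\lambda),$$
we still have the eigenvalue list of a Hermitian system (4.1). This set contains $1$. It is bounded by the triangle inequality, and closed by compactness of the unitary group. In view of Lemma 4.6(i), it suffices to realize the lists corresponding to $\theta=\min\Theta$ and $\theta=\max\Theta$.

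If $\theta=0$, there are fewer nonscalar matrices, and the induction hypothesis applies. Suppose that $\theta>0$ is the minimum or the maximum, and denote a corresponding system again by $(A_i)$. We claim that these matrices have a common invariant subspace other than $\{0\}$ and $\mathbb C^n$.

Write (4.1) as $A_j=\sum_{i\ne j}\pm A_i$, and consider the map
$$(O_i)_{i\ne j}\longmapsto\sum_{i\ne j}\pm O_iA_iO_i^*$$
from tuples of unitary matrices to Hermitian matrices of trace $n\bar\lambda$. Its derivative at the identity sends skew-Hermitian matrices $(K_i)$ to $\sum\pm[K_i,A_i]$. A Hermitian matrix orthogonal to the range of this derivative commutes with every $A_i$, $i\ne j$, and hence also with $A_j$.

If the claim were false, every such matrix would be scalar, and the derivative would be onto the traceless Hermitian matrices. The image of the map would then contain $\bar\lambda+(\theta'/\theta)(A_j-\bar\lambda)$ for all $\theta'$ near $\theta$. This would make $\theta$ an interior point of $\Theta$, a contradiction. The system is therefore a direct sum of two smaller ones, and its list is realizable by induction and Lemma 4.6(ii).

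Finally, let the matrices be positive semidefinite, and let $(\xi_i)$ realize their eigenvalues on $[0,t_0]$. For $i\ge1$, take the account $X_i$ given by (a) with $x=0$. Property (b) with $k=n$ yields
$$E^Q(\xi_i-X_i)^+\le u_{\lambda^i}(0)\le E^Q[\xi_i]=E^Q[\xi_i-X_i].$$
Thus $C_i:=\xi_i-X_i\ge0$. Subtracting an account of mean zero does not change $U$, either for the individual variables or for their sum. By scaling, the bound on the claims does not depend on $t_0$. □

PROPOSITION 4.8. *Suppose that the risk premium is nondegenerate. Let* (4.1) *be a system of positive semidefinite $n\times n$ matrices, and let $\delta>0$. The curves $\delta\operatorname{tr}(A_i-x)^+$ can be approximated, simultaneously and uniformly on $[0,\infty)$, by the curves $V(x;\hat C_i)$ of bounded claims $\hat C_0=\hat C_1+\dots+\hat C_m$.*

*Proof.* Put $N:=n\delta$, fix $\varepsilon>0$ and $t_0\in(0,T)$, and take the claims $C_i$ of Proposition 4.7. We shall multiply them by a replicable payoff that vanishes unless $\Lambda(T)/\Lambda(t_0)$ is close to $N$.

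For $t\ge t_0$, let $\rho(t):=\langle M\rangle(t)-\langle M\rangle(t_0)$. By the Dambis–Dubins–Schwarz theorem, $M(t)-M(t_0)=\beta(\rho(t))$ for a $Q$-Brownian motion $\beta$, possibly on an extended space. By (2.1),
$$\rho(T)\in[a,b]:=[c_1(T-t_0),\,c_2(T-t_0)].$$
Since $a>0$, the event
$$\Gamma:=\{|\beta(u)-u/2-\log N|\le\varepsilon\ \ \forall\,u\in[a,b]\}$$
has positive probability. Let $R(t)$ be the continuous martingale $u\mapsto Q(\Gamma\mid\beta(r),\,r\le u)/Q(\Gamma)$, evaluated at $u=\rho(t)$. By Itô's representation and a change of time, $R(\cdot)$ is a bounded nonnegative process of the form $1+\int_{t_0}^\cdot\varphi\,dM$. Moreover,
$$Ne^{-\varepsilon}\le\Lambda(T)/\Lambda(t_0)\le Ne^{\varepsilon}\quad\text{on }\{R(T)>0\}. \tag{4.4}$$

Set $\hat C_i:=C_iR(T)$. We have
$$\inf_{X\in\mathcal A(x)}E^Q[\Lambda(t_0)(\hat C_i-X(T))^+]=\inf_{X\in\mathcal A(x)}E^Q[\Lambda(t_0)(C_i-X(t_0))^+]=:w_i(x).$$
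Here "$\ge$" follows from the conditional Jensen inequality and the supermartingale property. For "$\le$", continue $X(\cdot)$ after $t_0$ as $X(t_0)R(\cdot)$. The loss vanishes on $\{R(T)=0\}$, so (4.4) gives
$$Ne^{-\varepsilon}w_i(x)\le V(x;\hat C_i)\le Ne^\varepsilon w_i(x).$$

The same argument, with $\Lambda(t_0)$ and $R$ replaced by $1$, shows that $U(x;C_i)=\inf_{X\in\mathcal A(x)}E^Q(C_i-X(t_0))^+$. Therefore
$$|w_i(x)-U(x;C_i)|\le c\,E^Q|\Lambda(t_0)-1|.$$
Since $NU(x;C_i)=\delta\operatorname{tr}(A_i-x)^+$, it remains to let $t_0$ and $\varepsilon$ tend to zero. □

We can now state the main result. Call $(v_0,\dots,v_m)$ *attainable* if $v_i=V(\cdot\,;C_i)$ for some claims $C_0=C_1+\dots+C_m$.

THEOREM 4.9. *Let Assumption* 2.1 *hold.*

(i) *Every attainable system of loss curves is a Horn system. In particular,* (1.4) *holds.*

(ii) *If Assumption* 2.2 *holds and the risk premium is nondegenerate, then the uniform closure of the set of attainable systems is the set of all Horn systems.*

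(iii) *If Assumption* 2.2 *holds and the risk premium is zero, then this closure consists of the Horn systems whose curves have slopes at least $-1$. Moreover, for any positive semidefinite $n\times n$ matrices $A_0=A_1+\dots+A_m$, there are bounded claims $C_0=C_1+\dots+C_m$ such that*
$$V(x;C_i)=\frac1n\operatorname{tr}(A_i-x)^+,\qquad x\ge0,\quad i=0,\dots,m.$$

*Proof.* Part (i) is Proposition 4.5. By Lemma 4.2, the closures in (ii) and (iii) contain only Horn systems. In (iii), the bound on the slopes follows from $V=U$, and the last assertion is Proposition 4.7.

Conversely, take a Horn system and the operators of Definition 4.1. By (3.3), the curves $\delta\operatorname{tr}(A_i-x)^+$ approach $v_i(x)$ uniformly as $\delta\to0$.

For (ii), compress the operators to the first $n$ coordinates. Compression preserves (4.1) and does not increase any eigenvalue, and the lost trace tends to zero as $n\to\infty$. The eigenvalues therefore converge in $\ell^1$, and the curves converge uniformly. Now apply Proposition 4.8.

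For (iii), take $\delta=1/n$. The condition on the slopes implies that $A_0$ has rank at most $n$. All the $A_i$ vanish on its kernel, so they may be regarded as $n\times n$ matrices, and Proposition 4.7 applies. □

The simplest consequences of part (i) already go beyond (1.2).

COROLLARY 4.10. *Under Assumption* 2.1*, for all claims $C,D$ and all $z,z'>0$,*
$$s(z;C)\le s(z;C+D),\qquad s(z+z';C+D)\le s(z;C)+s(z';D). \tag{4.5}$$

*Proof.* Weyl's inequalities for positive semidefinite operators read
$$\lambda_k(A)\le\lambda_k(A+A'),\qquad\lambda_{k+l-1}(A+A')\le\lambda_k(A)+\lambda_l(A').$$
Apply them with $k=\lceil z/\delta\rceil+1$ and $l=\lceil z'/\delta\rceil+1$, and use $s(k\delta)\le\lambda^\delta_k\le s((k-1)\delta)$. The result follows from the right-continuity of $s$ as $\delta\to0$. □

The first inequality says that an additional liability never lowers the marginal value of capital. Without stocks, $s(\cdot\,;C)$ is the decreasing rearrangement of $C$, and the second inequality reduces to the classical bound on the quantiles of a sum.

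*Example* 4.11. Let Assumption 2.2 hold with zero risk premium, and consider the curves
$$v_i(x)=\tfrac12(b_i+a_i-x)^++\tfrac12(b_i-a_i-x)^+,\qquad 0\le a_i\le b_i,\quad i=1,\dots,m.$$
When can claims with these curves be pooled so that the capital $b:=\sum b_i$ leaves no expected loss? This requires the curve of the sum to be $(b-x)^+$. By Theorem 4.9, it is possible exactly when there are traceless Hermitian $2\times2$ matrices with eigenvalues $\pm a_i$ and with sum zero. Such matrices correspond to vectors of lengths $a_i$ in $\mathbb R^3$. The condition is therefore the polygon inequality
$$2\max_i a_i\le\sum_i a_i.$$
Without stocks, one would need $\sum\pm a_i=0$ for some choice of signs. For three equal positive $a_i$, the first condition holds and the second fails.

*Example* 4.12. The second inequality in (4.5) can fail if we add portfolio constraints or allow prices to jump.

(i) Let $P=Q$ and $dS=S\,dW$, and prohibit short-selling. Take $C=1_{\{W(T)>0\}}$ and $D=1-C$. The claim $C$ is replicated by a long position, so $V(x;C)=(\frac12-x)^+$. Also $V(x;C+D)=(1-x)^+$.

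The martingale $E[D\mid\mathcal F(t)]$ has negative volatility, so its product with any admissible wealth process is a supermartingale. Thus $E[DX(T)]\le x/2$, holding cash is optimal for $D$, and $V(x;D)=\frac12(1-x)^+$. It follows that
$$s(\tfrac34;C+D)=1>\tfrac12=s(\tfrac14;C)+s(\tfrac12;D).$$

(ii) Consider one period with four equally likely states, in which the price changes by $(-2,-1,1,2)$. Let $C=(2,1,1,1)$ and $D=(1,2,1,1)$. The dual variables $(1,0,0,1)$ and $(0,1,0,\frac12)$ give
$$V(x;C)\ge\tfrac34-\tfrac12x,\qquad V(x;D)\ge\tfrac58-\tfrac38x.$$
Holding cash gives equality at $x=1$. Hence $s(\frac12;C)\le1$ and $s(\frac38;D)\le1$.

On the other hand, the capital $\frac73$ finances the payoff $(3,\frac83,2,\frac53)\le C+D$. Thus $V(\cdot\,;C+D)$ has slope $-1$ on $[0,\frac73]$, and $s(\frac78;C+D)\ge\frac73>2$.

*Remark* 4.13. (i) Theorem 4.9 cannot be explained by a linear assignment of operators to claims. In the setting of part (iii), let $\zeta$ and $\zeta'$ be the signs of $W(T/2)$ and $B(T)-B(T/2)$. By the proof of Lemma 4.6, the claim $c+\zeta'(a+b\zeta)$, with $c\ge|a|+|b|$, realizes the two values $c\pm\max(|a|,|b|)$. Hence $\int s^2dz=c^2+\max(a^2,b^2)$. This is not a quadratic form in $(a,b,c)$, as the trace of the square of a linearly assigned operator would be.

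(ii) Exact attainment has been proved only for the matrix systems in Theorem 4.9(iii). For other Horn systems we claim only approximation.

## 5. The break-even capital.

In this section the risk premium is zero, and Assumption 2.2 is not required. The spectrum then vanishes on $[1,\infty)$, so (3.1) shows that $V(x;C)=E(\Pi-x)^+$ for some distribution of $\Pi$. We construct a variable with this distribution that has a direct meaning for the hedger.

Call a random variable $Y$ *neutral* if $1_{\{Y\in F\}}\in\mathcal Z$ for all Borel sets $F$. Equivalently, the prices remain local martingales when $Y$ is disclosed at time zero.

The problem (3.6) is a quantile regression, in the sense of Koenker and Bassett (1978), with stochastic integrals as regressors. For finitely many regressors, Carlier, Chernozhukov, and Galichon (2017) study ordered dual variables, and obtain an exact representation of the response under the hypothesis that the regression quantiles do not cross. Continuity of prices will allow us to prove the ordering. The first step uses the sticky-particle dynamics of Brenier and Grenier (1998).

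LEMMA 5.1. *For every claim $C$ there are $\mathcal F(T)$-measurable variables $Z_q\in\mathcal Z$, nonincreasing in $q\in\mathbb Q_+$, such that $E[Z_q(C-q)]=V(q;C)$.*

*Proof.* By weak\* compactness it suffices to treat finitely many capitals $q_1<\dots<q_n$. Measurability is obtained afterwards by conditioning on $\mathcal F(T)$.

As in Lemma 3.1(i), the maximum of $\sum_kE[Z_k(C-q_k)]$ over $Z_1\ge\dots\ge Z_n$ in $\mathcal Z$ equals
$$\inf_{X_k\in q_k+\mathcal G}E\Big[\max_{0\le r\le n}\sum_{k\le r}(C-X_k(T))\Big]. \tag{5.1}$$

Given $X_1,\dots,X_n$, we maintain a partition of $\{1,\dots,n\}$ into blocks of consecutive indices, starting with singletons. Let $\bar X_k(t)$ be the average of the $X_l(t)$ over the block containing $k$. Adjacent blocks are merged permanently when their averages meet. There are at most $n-1$ mergers, and by continuity none causes a jump. Hence $\bar X_k\in q_k+\mathcal G$ and $\bar X_1\le\dots\le\bar X_n$.

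The set $\{k:\bar X_k(T)<C\}$ is an initial segment $\{1,\dots,r\}$ made of whole blocks. Therefore
$$\sum_{k=1}^n(C-\bar X_k(T))^+=\sum_{k\le r}(C-X_k(T)),$$
and (5.1) is at least $\sum_kV(q_k;C)$. Since $E[Z_k(C-q_k)]\le V(q_k;C)$ for each $k$, a maximizing family gives equality in every term. □

LEMMA 5.2. *For every claim $C$ there are optimal wealth processes $Y^q\in\mathcal A(q)$, $q\in\mathbb Q_+$, with $Y^q(\cdot)\le Y^{q'}(\cdot)$ for $q<q'$. For every real $x\ge0$, the process $X^x:=\inf_{q>x}Y^q$ belongs to $\mathcal A(x)$ and is optimal.*

*Proof.* The nonnegative $\mathcal F(T)$-measurable variables dominated by terminal values from $\mathcal A(x)$ form a convex set, closed in probability (Kramkov and Schachermayer (1999), Proposition 3.1). Applying Komlós's theorem to $X_n(T)\wedge C$ along a minimizing sequence, we obtain an optimal process for each capital.

Suppose that two optimal processes, possibly with different capitals, agree at a stopping time on an event known at that time. Exchange their continuations on this event. The new processes are admissible and the sum of their expected losses is unchanged, so both are optimal.

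Now enumerate $\mathbb Q_+$, beginning with $Y^0\equiv0$. For each new $q$, take an optimal process and run it until it first meets the process of the nearest smaller or nearest larger capital already treated. From then on, let it follow that process. The result is optimal, by at most two exchanges, and the order is preserved.

For $q<q'$, the difference $Y^{q'}-Y^q$ is a nonnegative local martingale. Thus
$$P\Big[\sup_t\,(Y^{q'}(t)-Y^q(t))>\varepsilon\Big]\le\frac{q'-q}{\varepsilon},$$
and $Y^q\to X^x$ uniformly in probability as $q\downarrow x$. For continuous local martingales this implies that the quadratic variations of the differences tend to zero in probability, so $X^x-x$ is again a stochastic integral. It is optimal by dominated convergence and the continuity of $V$. □

THEOREM 5.3. *Let Assumption* 2.1 *hold with $P=Q$, let $C$ be a claim, and let $\{X^x\}$ be the increasing family of optimal hedges in Lemma* 5.2*. There is a neutral random variable $\Pi\ge0$, measurable with respect to $\mathcal F(T)\vee\sigma(\eta)$, such that*
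$$C=X^{\Pi}(T)\ \ \text{a.s.},\qquad E[C\mid\Pi]=\Pi,\qquad V(x;C)=E(\Pi-x)^+\quad\forall\,x\ge0.$$
*Moreover, $\Pi$ dominates $E[C\mid Y]$ in convex order for every neutral $Y$.*

*Proof.* Write $V=V(\cdot\,;C)$, and set $\Pi:=\inf\{q\in\mathbb Q_+:Z_q\le\eta\}$. This is finite a.s., since $qE[Z_q]\le E[C]$. We have
$$P[\Pi>x\mid\mathcal F(T)]=\lim_{q\downarrow x}Z_q.$$
Hence $1_{\{\Pi>x\}}\in\mathcal Z$ for every $x\ge0$, so $\Pi$ is neutral. Passing to the limit in Lemma 5.1 also gives
$$V(x)=E[(C-x)1_{\{\Pi>x\}}]. \tag{5.2}$$

By Lemma 3.1(i) and (5.2), $-P[\Pi>x]$ is a subgradient of $V$ at $x$. Integration yields $V(x)=E(\Pi-x)^+$, and in particular $E[\Pi]=E[C]$. Comparing with (5.2), we get $E[(C-\Pi)1_{\{\Pi>x\}}]=0$ for all $x$. Thus $E[C\mid\Pi]=\Pi$.

For rational $q$, Lemma 3.1(ii) and (5.2) give
$$V(q)=E(C-Y^q(T))^+\ge E[(C-Y^q(T))1_{\{\Pi>q\}}]\ge V(q).$$
Equality forces $Y^q(T)\ge C$ on $\{\Pi\le q\}$, so that $X^\Pi(T)\ge C$. On the other hand, by neutrality and Lemma 3.1(ii),
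$$E[X^\Pi(T)]\le\sum_{k\ge1}E\big[Y^{k/n}(T)1_{\{(k-1)/n\le\Pi<k/n\}}\big]\le E[\Pi]+\frac1n=E[C]+\frac1n$$
for every $n$. Therefore $X^\Pi(T)=C$ a.s.

Finally, if $Y$ is neutral, then
$$E\big(E[C\mid Y]-x\big)^+=E\big[(C-x)1_{\{E[C\mid Y]>x\}}\big]\le V(x)=E(\Pi-x)^+.$$
The two variables have the same mean, and the last assertion follows. □

The last assertion is a dynamic counterpart of results of Strack and Yang (2024) on signals that must be independent of protected information. We end with two models in which the optimal hedge can be written down.

*Example* 5.4. (i) Under Assumption 2.2, let $C=g(\varrho W(T)+\sqrt{1-\varrho^2}\,B(T))$ be a claim on a nontraded index, with $|\varrho|<1$ and with $g\ge0$ bounded and nondecreasing. For $y\in\mathbb R$, replicate the payoff $g(\varrho W(T)+\sqrt{1-\varrho^2}\,y)$, and denote its cost by $x(y)$.

This payoff is at most $C$ on the neutral event $\{B(T)>y\}$, and at least $C$ elsewhere. Its expected loss is therefore $E[(C-x(y))1_{\{B(T)>y\}}]$, so it is optimal by Lemma 3.1. The break-even capital for this family is $x(B(T))$. For $\varrho=0$ we recover Example 3.13 of Cvitanić (2000), in which the hedge is cash.

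(ii) Let $dS=S\sigma\,dW$, and suppose that $W$ remains a Brownian motion when the whole path of $\sigma(\cdot)$ is disclosed at time zero. Put $\Sigma(t):=\int_0^t\sigma^2(u)\,du<\infty$ and $C=(S(T)-\kappa)^+$, with $\kappa>0$. Let $f(y,a)$ be the Black–Scholes price of this call for stock price $y$ and total variance $a$.

Given the capital $x=f(S(0),a)$, $a\ge0$, hold the wealth
$$X(t)=f(S(t),a-\Sigma(t))$$
until $\Sigma(\cdot)$ reaches $a$. Up to that time this is the variance-budget hedge of Bick (1995) and Mykland (2000). If the call is then in the money, hold one share and owe $\kappa$ until the wealth hits zero. Otherwise the wealth is already zero.

We have $X(T)\ge C$ on $\{\Sigma(T)<a\}$, and $X(T)\in\{0,C\}$ on the complement. Since $0\le X\le S$, the process $X$ is a martingale conditionally on $\sigma(\cdot)$. Its expected loss is thus $E[(C-x)1_{\{\Sigma(T)\ge a\}}]$. The variable $\Sigma(T)$ is neutral, so the hedge is optimal by Lemma 3.1, and
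$$V(x;C)=E\big(f(S(0),\Sigma(T))-x\big)^+,\qquad (S(0)-\kappa)^+\le x<S(0).$$
This optimal strategy does not depend on the law of the volatility.
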